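# Sharp Interior Estimates for the Tikhonov Regularization of a Boundary Control Problem for a Nonlinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let the control cost $\lambda$ tend to zero in a control-constrained problem for the one-dimensional heat equation, where control, nonlinearity and observation act at the same boundary point. For targets in $C^{3/2}$, all stationary controls are bounded in $C^{1/2}$ on compact subintervals of $(0,T)$, uniformly in $\lambda\in[0,1]$. Suppose further that a solution for $\lambda=0$ has quadratic growth in the observed temperature and is nondegenerate at $t=0$ and $t=T$. Then the regularization error is $O(\sqrt{\lambda\log(1/\lambda)})$ in the maximum norm on such intervals. This order is attained, with an explicit constant, wherever the solution meets a bound like a square root.

**AMS subject classification.** 49K20, 49K40, 49N60, 35R35.

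**Keywords.** Tikhonov regularization, heat equation, nonlinear boundary condition, control constraints, maximum norm, thin obstacle problem.

## 1 Introduction

A positive control cost $\lambda$ allows an optimal control to be written as a projection of the adjoint state. This is how Tröltzsch [14] obtains the maximum norm estimates in his analysis of the SQP method for a nonlinear heat equation. The projection formula contains the factor $1/\lambda$. We ask whether the controls in his problem really lose their continuity as $\lambda\to0$ and, if not, how fast they converge in the maximum norm.

For terminal observation the limit is typically bang-bang, so uniform convergence fails at each switching point; see Tröltzsch and Wachsmuth [15]. Rates for the controls in $L_1$ and $L_2$ were obtained by Wachsmuth and Wachsmuth [16] and von Daniels [6], and for semilinear equations by Pörner and Wachsmuth [11] and Domínguez Corella, Jork and Veliov [8]. These rates rest on source conditions, on bounds for the measure of the set where the adjoint state is small, or on growth in a norm of the control. We know of no maximum norm rate for the problem of [14], which reads as follows.

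$(P_\lambda)$ Minimize
$$f_\lambda(u)=\frac12\int_0^T(\theta(t,1)-q(t))^2dt+\frac\lambda2\int_0^Tu(t)^2dt$$
over $U^{ad}=\{u\in L_\infty(0,T):|u|\le1\}$, where $\theta_t=\theta_{xx}$ in $(0,T)\times(0,1)$ and
$$\theta(0,x)=0,\qquad\theta_x(t,0)=0,\qquad\theta_x(t,1)=b(\theta(t,1))+u(t).$$

As in [14], the functions $b,b',b''$ are bounded and Lipschitz. We admit $0\le\lambda\le1$ and require $q\in C^\gamma[0,T]$, where $1/2<\gamma\le3/2$ and $\gamma\ne1$.

Theorem 4.6 bounds all stationary controls in $C^{\min\{\gamma-1/2,\,1/2\}}$ on compact subintervals of $(0,T)$, independently of $\lambda$. It needs no second order condition. Our main result is Theorem 6.3. It assumes $\gamma=3/2$ and a solution $u_0$ of $(P_0)$ with quadratic growth in $\theta(\cdot,1)$ that is nondegenerate at $t=0$ and $t=T$. On compact subintervals of $(0,T)$ it gives
$$|u_\lambda(t)-u_0(t)|\le c\sqrt{\lambda\log(1/\lambda)}.$$
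No source condition is imposed, and the active set may have any structure in the interior. If $u_0$ leaves a bound at $t_*$ like $\kappa|t-t_*|^{1/2}$, the error at $t_*$ is asymptotic to $\kappa\sqrt{\lambda\log(1/\lambda)/\pi}$.

The mechanism is related to free boundary theory. For $b=0$ and $\lambda=0$, the optimality system is locally a two-phase thin obstacle problem. Separation of the phases in that problem is due to Allen, Lindgren and Petrosyan [1]; see also Caffarelli, Cagnetti and Figalli [3] and Colombo and Figalli [5]. The exponent $1/2$ is that of the one-phase problem (Athanasopoulos and Caffarelli [2]), whose penalization was estimated uniformly by Jain [9]. Here the nonlinearity produces nonsmooth data depending on the solution, and two phases occur together with $\lambda>0$. We therefore give an independent proof by barriers. In Section 5 we square a Cauchy transform. This device is classical for thin obstacles and equilibrium measures; cf. Lewy [10] and Deift, Kriecherbauer and McLaughlin [7].

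**Notations:** $\|\cdot\|_p$ is the norm of $L_p$, and functions on $(0,T)$ are extended by zero. The Hölder–Zygmund space $\mathcal C^s$ equals $C^s$ for noninteger $s$, while $\mathcal C^1$ is the Zygmund class. The letters $J,J',J_1,J_2$ denote open intervals with closure in $(0,T)$. Generic constants $c$ may depend on the data and on these intervals. In Sections 2–5 they depend neither on $\lambda$ nor on the controls. "Locally bounded" means bounded by such a constant on every $J$.

## 2 Integral equations and half derivatives

Define
$$k(t)=\frac1{\sqrt{\pi t}}\Big(1+2\sum_{m\ge1}e^{-m^2/t}\Big),\qquad \ell(t)=\frac1{\sqrt{\pi t}}\Big(1+2\sum_{m\ge1}(-1)^me^{-m^2/t}\Big).$$
By Poisson summation, $k$ is the kernel of [14]. Both kernels differ from $(\pi t)^{-1/2}$ by functions whose extensions by zero to $t\le0$ are smooth. Their Laplace transforms are $p^{-1/2}\coth\sqrt p$ and $p^{-1/2}\tanh\sqrt p$, hence $k*\ell=1$.

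Let $Kg=k*g$, and let $K^*$ be its adjoint in $L_2(0,T)$. The traces $z$ of the state and $y$ of the adjoint state at $x=1$ solve
$$z=K(b(z)+u),\qquad y=K^*(b'(z)y+z-q).\tag{2.1}$$
We call $u\in U^{ad}$ *stationary* if $(\lambda u+y)(w-u)\ge0$ a.e. for all $w\in[-1,1]$. Local solutions are stationary. For these facts we refer to [14, Sections 2, 3], whose first order condition also holds for $\lambda=0$. Stationarity means
$$u=P_{[-1,1]}(-y/\lambda)\quad(\lambda>0),\qquad u=-\operatorname{sign}y\ \text{ on }\{y\ne0\}\quad(\lambda=0).\tag{2.2}$$
By [14, Lemma 3.3] with time reversed, a solution of $w=K^*(b'(z)w+g)$ satisfies
$$\|w\|_p\le c\|g\|_p,\qquad p=2,\infty.\tag{2.3}$$

We need the half derivatives and the Hilbert transform,
$$D_\pm g(t)=\pm\frac d{dt}\int_0^\infty\frac{g(t\mp\tau)}{\sqrt{\pi\tau}}\,d\tau,\qquad \mathcal Hg(t)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{g(s)}{t-s}\,ds.$$
Their symbols are $(\pm i\xi)^{1/2}$ and $-i\operatorname{sign}\xi$. Thus
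$$D_-=\mathcal HD_+.\tag{2.4}$$

The following mapping properties are classical [12], [13]. The operators $K,K^*$ are bounded from $L_\infty$ to $C^{1/2}[0,T]$ and from $L_2$ to $H^{1/2}(J)$. For $s>0$ and $J\Subset J'$,
$$\|Kg\|_{\mathcal C^{s+1/2}(J)}+\|K^*g\|_{\mathcal C^{s+1/2}(J)}\le c\,(\|g\|_{\mathcal C^s(J')}+\|g\|_2).\tag{2.5}$$
On functions supported in $[0,T]$, the operators $\mathcal H:\mathcal C^s(\mathbb R)\to\mathcal C^s(J)$ and $D_-:\mathcal C^{s+1/2}(\mathbb R)\to\mathcal C^s(J)$ are bounded. Moreover,
$$\|fg\|_{\mathcal C^s}\le c\,(\|f\|_{\mathcal C^s}\|g\|_\infty+\|f\|_\infty\|g\|_{\mathcal C^s}).\tag{2.6}$$

It follows that $z$ and $y$ are bounded in $C^{1/2}[0,T]$ and locally bounded in $H^{1/2}$, and that $y$ is locally bounded in $\mathcal C^1$.

Write $\Delta_\tau g=g(\cdot+\tau)-g$. For $\phi\in\{b,b'\}$ we have $|\Delta_\tau^2\phi(z)|\le c(|\Delta^2_\tau z|+|\Delta_\tau z|^2)$. Interpolation therefore yields
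$$\|\phi(z)\|_{\mathcal C^s(J)}\le c\,(1+\|z\|_{\mathcal C^s(J)}),\qquad0<s<2.\tag{2.7}$$

**Lemma 2.1** *Let $\alpha>0$, and let $f\in\mathcal C^\alpha(\mathbb R)$ and $g\in\mathcal C^{\alpha+1/2}(\mathbb R)$ belong to $H^{1/2}(\mathbb R)$ and be supported in $[0,T]$. Then*
$$D_-(fg)=fD_-g+gD_-f-\Gamma(f,g),\qquad\Gamma(f,g)=\frac1{2\sqrt\pi}\int_0^\infty\Delta_\tau f\,\Delta_\tau g\,\frac{d\tau}{\tau^{3/2}},$$
*and $\|\Gamma(f,g)\|_{\mathcal C^\alpha}\le c\|f\|_{\mathcal C^\alpha}\|g\|_{\mathcal C^{\alpha+1/2}}$. For $g\in\mathcal C^{3/4}$ we also have $\|\Gamma(f,g)\|_2\le c\|f\|_2\|g\|_{\mathcal C^{3/4}}$.*

Proof: Let $\alpha'=\min\{\alpha,1/4\}$. Up to the norms of $f$ and $g$, the quantities $\|\Delta_\tau f\|_\infty$, $\|\Delta_\tau g\|_{\mathcal C^\alpha}$ and $\|\Delta_\tau g\|_\infty$ are of order $\tau^{\alpha'}$, $\tau^{1/2}$ and $\tau^{1/2+\alpha'}$ for $\tau\le1$. They are bounded for $\tau\ge1$. Thus (2.6) gives the first estimate, and Minkowski's inequality gives the second.

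For $w\in H^{1/2}$, the integrals $-(2\sqrt\pi)^{-1}\int_\epsilon^\infty\Delta_\tau w\,\tau^{-3/2}d\tau$ converge to $D_-w$ in $L_2$ by Plancherel's theorem. Apply this to $f$, $g$ and $fg$, and use $\Delta_\tau(fg)=f\Delta_\tau g+g\Delta_\tau f+\Delta_\tau f\Delta_\tau g$. □

## 3 Optimality conditions in the half-plane

Fix $J$ and $\chi\in C_0^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ near $\bar J$. For $\zeta=t+ir$, $r>0$, put
$$F(\zeta)=U(\zeta)+iV(\zeta)=\frac i\pi\int\frac{\chi(s)u(s)}{\zeta-s}\,ds.$$
Then $U$ and $V$ are the Poisson integrals of $\chi u$ and $\mathcal H(\chi u)$, and
$$|U|\le1,\qquad|F'|\le1/r,\qquad|V|\le c\,(1+|\log r|).\tag{3.1}$$
We also write $V$ for the boundary function $\mathcal H(\chi u)$. Let $\beta=b'(z)$ and $\omega=D_-(\chi\beta)$. Since $\chi\beta$ is bounded in $H^{1/2}$, we have $\|\omega\|_2\le c$.

A linear operator will be called *smoothing* if it is bounded from $L_2$ to $C^m(\bar J)$ for every $m$.

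**Lemma 3.1** *We have $y\in H^1(J)$ and*
$$y'+\omega y=\hat h-V\quad\text{a.e. in }J,\tag{3.2}$$
*where, with smoothing operators $R_1,R_2$,*
$$\hat h=R_1(\beta y)+R_2z-\mathcal H(\chi b(z))-(K^*q)'-\beta D_-(\chi y)+\Gamma(\chi\beta,\chi y).\tag{3.3}$$
*Any two admissible controls $u,u_0$ with traces $z,z_0$ satisfy*
$$\|\chi(u-u_0)\|_{H^{-1/2}(\mathbb R)}\le c\|z-z_0\|_2.\tag{3.4}$$

Proof: From $k*\ell=1$ we get $u+b(z)=(\ell*z)'$ on $(0,T)$. This is $D_+z$ plus the convolution of $z$ with a smooth kernel, which proves (3.4).

It also shows that $\chi(u+b(z))-D_+(\chi^2z)$ is a linear function of $z\in L_2$, bounded into $H^{-1/2}(\mathbb R)$ and into every $C^m$ near $\bar J$. Its Hilbert transform is therefore smoothing. By the form of $k$, we have $(K^*g)'=-D_-(\chi^2g)+R_1g$ on $J$, with $R_1$ smoothing. Together with (2.4), this gives
$$(K^*z)'=-V-\mathcal H(\chi b(z))+R_2z.\tag{3.5}$$
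Now differentiate the adjoint equation in (2.1), and apply Lemma 2.1 to $\chi\beta\cdot\chi y$. All resulting terms belong to $L_2(J)$. □

From now on $u$ is stationary, and we set
$$h=\hat h+\lambda u\omega.$$

**Lemma 3.2** *Let $0<\alpha\le\gamma-1/2$, and suppose that the traces $z$ of stationary controls are locally bounded in $\mathcal C^\alpha$. Then $\|\hat h\|_{\mathcal C^\alpha(J)}\le c$. If $\alpha<1$, also $\|h\|_{\mathcal C^\alpha(J)}\le c$.*

Proof: As $\alpha\le1$, the function $\beta y+z-q$ is locally bounded in $\mathcal C^\alpha$. Hence $y$ is locally bounded in $\mathcal C^{\alpha+1/2}$. The estimates of Section 2 now bound each term of (3.3).

Let $\lambda>0$. By (2.2), $\lambda u$ is locally bounded in $\mathcal C^s$ for every $s<1$. Interpolation with $|u|\le1$ gives local bounds
$$\|u\|_{\mathcal C^s}\le c\lambda^{-s-\epsilon},\qquad 0<s<1,\ \epsilon>0.$$
Applying (2.5) and (2.7), first for $s\le1/2$ and then for $s>1/2$, we obtain the same bound for $\|z\|_{\mathcal C^{s+1/2}}$. It follows for $\|\omega\|_{\mathcal C^s(J)}$ as well. In particular $|\omega|\le c\lambda^{-2\epsilon}$ on $J$. Thus $\|\lambda u\omega\|_{\mathcal C^\alpha(J)}\le c\lambda^{1-\alpha-3\epsilon}$, which is bounded for small $\epsilon$. □

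The hypothesis on $z$ always holds for $\alpha\le1/2$, so $h$ is Hölder continuous. We partition $J$ into three sets:
$$\begin{aligned}I&=\{|u|<1\},&Z^\pm&=\{u=\pm1\}&&\text{if }\lambda>0,\\ I&=\{y=0\},&Z^\pm&=\{\pm y<0\}&&\text{if }\lambda=0.\end{aligned}$$
In both cases $u=\pm1$ on $Z^\pm$, and no point of $\bar I$ is interior to $Z^+$ or $Z^-$. For $\lambda>0$, (2.2) and (3.2) give
$$\lambda u'=(V-h)\mathbf 1_I\quad\text{a.e. in }J.\tag{3.6}$$

**Lemma 3.3** *The function $V$ is continuous up to $J$ and has the following properties.*

*(a) If $t\in I$, then $\lambda V_r(t+ir)\to V(t)-h(t)$ as $r\downarrow0$. For $\lambda=0$ this means $V(t)=h(t)$.*

*(b) If $t\in J$ and $\pm(V(t)-h(t))>0$, then $\liminf_{r\downarrow0}\pm V_r(t+ir)\ge0$.*

*(c) On a component of $Z^+$ with endpoints $t_1\le t_2$ we have $h(t_1)\le V\le h(t_2)$. On a component of $Z^-$ we have $h(t_1)\ge V\ge h(t_2)$. Each inequality is asserted when the endpoint occurring in it lies in $J$.*

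Proof: Across an open interval on which $u=1$, the function $F$ continues analytically. There $V_r=U_t=0$ and
$$V'(t)=\frac1\pi\int\frac{1-\chi(s)u(s)}{(t-s)^2}\,ds\ge0.$$
Likewise $V$ decreases on intervals where $u=-1$. We prove (c) for $Z^+$, the other case being symmetric.

*1) Let $\lambda>0$.* Then $\chi u$ is Hölder continuous, hence so is $V$. Near a point of $J$, the derivative $V_r=U_t$ is the Poisson integral of a localization of $u'$, up to $O(r)$. Thus (3.6) implies (a) and (b).

If $V(t_2)>h(t_2)$, then $u'\ge0$ near $t_2$, and the component would extend beyond $t_2$. Similarly $V(t_1)<h(t_1)$ is impossible. Monotonicity gives (c).

*2) Let $\lambda=0$.* Since $y'=0$ a.e. on $I$, we have $V=h$ a.e. there. Choose the boundary function equal to $h$ on all of $I$.

Let $\Omega$ be a primitive of $\omega$, so that $(e^\Omega y)'=e^\Omega(h-V)$. On a component of $Z^+$, the function $y$ is negative, and it vanishes at endpoints lying in $J$. Hence $V>h$ at points arbitrarily near $t_1$, and $V<h$ at points arbitrarily near $t_2$. This proves (c).

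It remains to show that the boundary function is continuous at each $t_0\in I$, since (a) and (b) then follow. On a side from which $I$ accumulates at $t_0$, property (c) gives $V(t)\to h(t_0)$. On any other side, monotonicity and (c) give a finite limit.

A jump in an $L_2$ function makes its conjugate Poisson integral at $t_0+ir$ grow like $\log(1/r)$. As $U$ is bounded, the two limits of $V$ agree. This settles all nonisolated points of $I$.

Let $t_0$ be isolated in $I$. Since $V$ is bounded near $t_0$, the same argument shows that $u$ has no jump there. The two adjacent components thus have the same sign. By (c), $h(t_0)$ lies between the two limits of $V$, so it equals both. □

## 4 Barriers and uniform Hölder estimate

In Lemmas 4.1–4.5 we assume that
$$|h|\le c_h,\qquad|h(t)-h(s)|\le c_h|t-s|^\alpha\quad\text{on }J$$
for some $\alpha\in(0,1)$, $\alpha\ne1/2$. Constants may depend on $c_h$ and $\alpha$.

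The properties in Lemma 3.3 survive two transformations, both of which interchange $Z^+$ and $Z^-$. The first changes the signs of $u,V,h$. It allows us to prove only upper bounds for $V$. The second, called *reflection*, replaces $u(t),V(t+ir),h(t)$ by $-u(-t),V(-t+ir),h(-t)$.

We shift the point under consideration to $0$. By $B_\rho$ we denote the upper half-disc of radius $\rho\le1$ about it, whose base $[-\rho,\rho]$ is always contained in $J$.

**Lemma 4.1** *Let $\Phi$ be harmonic in $B_\rho$, continuous on $\bar B_\rho$ and continuously differentiable up to $(-\rho,\rho)$. Let $V\le\Phi$ on the semicircle. Suppose that each $t\in(-\rho,\rho)$ satisfies one of the following conditions:*

*(i) $\Phi(t)\ge h(t)$ and $\Phi_r(t)<0$;*

*(ii) $\Phi(t)-\lambda\Phi_r(t)\ge h(t)$, and in addition $V(t)\le\Phi(t)$ if $t\notin I$.*

*Then $V\le\Phi$ in $B_\rho$.*

Proof: A positive maximum of $V-\Phi$ would be attained at some $t\in(-\rho,\rho)$. There $\liminf V_r(t+ir)\le\Phi_r(t)$. In case (i) this contradicts Lemma 3.3(b). In case (ii) we must have $t\in I$, and Lemma 3.3(a) gives $V-h\le\lambda\Phi_r\le\Phi-h$ at $t$. This is again a contradiction. □

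**Corollary 4.2** *For $J_1\Subset J$ we have $|V|\le c$ on $J_1\times[0,1]$.*

Proof: Let $\Phi_1$ be harmonic in a full disc of fixed radius $\rho$, with boundary values $|V(t+i|r|)|$. It is even in $r$. By (3.1), it is bounded by $c$ on the disc of radius $\rho/2$. Apply Lemma 4.1 to $c_h+\Phi_1+\rho-r$. Away from the real axis, (3.1) suffices. □

We say that *growth of order* $\sigma\in(0,1)$ holds if, for every $J_1\Subset J$,
$$|V(\zeta)-h(t_*)|\le c\,(|\zeta-t_*|+\lambda)^\sigma\quad\text{for }t_*\in\bar I\cap J_1,\ \zeta\in J_1\times[0,1].\tag{4.1}$$
By Corollary 4.2, this needs to be checked only for small $|\zeta-t_*|+\lambda$.

**Lemma 4.3** *Growth of order $\sigma$ implies $\|F\|_{C^\sigma(J_2\times[0,1])}\le c$ for every $J_2\Subset J$. If $\lambda>0$, it also implies $|u'|\le c\lambda^{\sigma-1}$ a.e. in $J_2$.*

Proof: Choose $J_2\Subset J_1\Subset J$. The bound for $u'$ holds on $J_1$ by (3.6) and (4.1). For the first assertion it suffices to show
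$$|F'(t+ir)|\le cr^{\sigma-1},\qquad t\in J_2,\ 0<r\le1,\tag{4.2}$$
and to integrate along vertical and horizontal segments.

Let $8r_0=\min\{1,\operatorname{dist}(J_2,\partial J_1)\}$. For $r\ge r_0$ use (3.1). For $\lambda\le r<r_0$ put $d=\min\{\operatorname{dist}(t,\bar I),4r_0\}$.

If $d\le2r$, then (4.1) bounds the oscillation of $V$ by $cr^\sigma$ on the disc of radius $r$ about $t+ir$. If $d>2r$, then $u$ is constant on $(t-d,t+d)$, and $V$ extends evenly to the disc of radius $d$ about $t$. Its oscillation there is at most $cd^\sigma$, by (4.1) or Corollary 4.2. In both cases the gradient estimate for harmonic functions gives (4.2).

Finally let $r<\lambda$. Split $\chi u$ by a cutoff supported in $J_1$ and equal to $1$ near $\bar J_2$. One integration by parts in the inner part gives $|F''(t+ir)|\le c\lambda^{\sigma-1}/r$. Integrating down from height $\lambda$, we find
$$|F'(t+ir)|\le c\lambda^{\sigma-1}(1+\log(\lambda/r))\le cr^{\sigma-1}.\qquad\square$$

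**Lemma 4.4** *Growth of some order $\sigma_0>0$ holds, with $\sigma_0$ independent of $\lambda$ and $u$. The order may depend on $J_1$.*

Proof: Let $t_*=0\in\bar I\cap J_1$ and $\lambda\le\rho\le\rho_0$, where $\rho_0$ is small and fixed.

*a) The two bounds cannot both be active too close to $0$.* Let $0<\vartheta\le1/4$. Suppose that $u=-1$ on $(-\rho,-\vartheta\rho)$ and $u=1$ on $(\vartheta\rho,\rho)$. We have
$$V(i\rho)-V(i\vartheta\rho)=\frac1\pi\int\chi u\,w\,ds,\qquad w(s)=\frac s{s^2+\vartheta^2\rho^2}-\frac s{s^2+\rho^2}.$$
The function $w$ has the sign of $s$, and $\int|w|=2\log(1/\vartheta)$. Each of the sets $|s|<\vartheta\rho$ and $|s|>\rho$ contributes at most $\log2$ to this integral. Hence
$$V(i\rho)-V(i\vartheta\rho)\ge\frac2\pi\log\frac1{4\vartheta}.$$
We fix $\vartheta$ so small that this contradicts Corollary 4.2.

After a reflection we may therefore assume that $u$ is not a.e. equal to $1$ on $(\vartheta\rho,\rho)$. A component of $Z^+$ meeting $(0,\vartheta\rho)$ then ends before $\rho$. A component of $Z^-$ meeting it does not begin before $0$. Lemma 3.3(c) yields
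$$V\le h(0)+c_h\rho^\alpha\quad\text{on }(0,\vartheta\rho)\setminus I.\tag{4.3}$$

*b) Decay.* With $\zeta_0=\vartheta/2-i\vartheta^2/80$, let
$$\varphi(\zeta)=1+\nu\Big(\log(2|\zeta-\zeta_0|)+\frac{1-r}{10}\Big).$$
Choose $\nu>0$ so small that $\varphi\ge|\varphi_r|$ on the closed unit half-disc. Direct computation shows that $\varphi\ge1$ on the unit semicircle, that $\varphi\le1-\nu/2$ for $|\zeta|\le1/8$, and that $\varphi_r<0$ on $\mathbb R\setminus(0,\vartheta)$.

Put $m(\rho)=\max_{\bar B_\rho}(V-h(0))^+$. If $m(\rho)>0$, Lemma 4.1 applies to
$$\Phi(\zeta)=h(0)+c_h\rho^\alpha+m(\rho)\varphi(\zeta/\rho).$$
Indeed, (ii) holds on $(0,\vartheta\rho)$ by (4.3) and $\lambda\le\rho$, and (i) holds elsewhere. Thus
$$m(\rho/8)\le(1-\nu/2)\,m(\rho)+c_h\rho^\alpha,$$
which is trivial if $m(\rho)=0$. Iteration gives $m(\rho)\le c(\rho+\lambda)^{\sigma_0}$ for all $\rho\le\rho_0$. □

**Lemma 4.5** *Growth of order $\sigma=\min\{\alpha,1/2\}$ holds.*

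Proof: The proof of Lemma 4.3 uses (4.1) on only one interval. Together with Lemma 4.4, it gives a uniform modulus of continuity for $u$ on each compact part of $J$. Hence there is a fixed $\rho$ such that, for $t_*=0\in\bar I\cap J_1$, the base of $B_\rho$ misses one of the sets $Z^\pm$. After a reflection it misses $Z^-$.

A component of $Z^+$ containing $t<0$ ends in $[t,0]$. Therefore
$$V(t)\le h(0)+c_h|t|^\alpha\quad\text{on }(-\rho,0)\setminus I.\tag{4.4}$$
Let $\psi=\frac\pi2|\alpha-\frac12|$ and
$$\Psi(\zeta)=e^{i\psi}\zeta^\alpha\quad(\alpha<\tfrac12),\qquad\Psi(\zeta)=N\zeta^{1/2}-e^{-i\psi}\zeta^\alpha\quad(\alpha>\tfrac12).$$
On the unit half-disc, $\operatorname{Re}\Psi\ge c_0|\zeta|^\alpha$ with $c_0>0$. In the first case this follows from $\psi+\alpha\pi<\pi/2$. In the second it holds for large $N$, because $\cos(\alpha\pi-\psi)<0$. For $t\ge0$, the function $\operatorname{Im}\Psi(t)=t^\alpha\sin\psi$ is strictly increasing.

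Let $M$ be the $C^\sigma$ seminorm of $\Psi$ on the half-disc of radius $2$. For positive $\mu\in[\lambda,1]$ define
$$\Phi(\zeta)=h(0)+A\Big(\frac1\mu\int_0^\mu\operatorname{Re}\Psi(\zeta+s)\,ds+2M\mu^\sigma\Big).$$
Then $\Phi_r=-A\mu^{-1}\operatorname{Im}(\Psi(\zeta+\mu)-\Psi(\zeta))$. Consequently $\Phi_r(t)<0$ for $t\ge0$, and
$$\Phi-\lambda|\Phi_r|\ge h(0)+Ac_0|\zeta|^\alpha.$$
Take $A$ so large that $Ac_0\ge c_h$ and $\Phi\ge V$ on the semicircle. Then (i) holds for $t\ge0$, and (ii) holds for $t<0$ by (4.4). Lemma 4.1 gives
$$V\le h(0)+AM(|\zeta|^\sigma+3\mu^\sigma).$$
Choose $\mu=\lambda$, or let $\mu\downarrow0$ if $\lambda=0$. □

**Theorem 4.6** *(Hölder estimate) Let $q\in C^\gamma[0,T]$ with $1/2<\gamma\le3/2$, $\gamma\ne1$, and put $\sigma=\min\{\gamma-1/2,1/2\}$. For every $J\Subset(0,T)$ there is a constant $c$ such that all stationary controls of $(P_\lambda)$, $0\le\lambda\le1$, satisfy*
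$$\|u\|_{C^\sigma(J)}\le c.$$
*For $\lambda>0$ they also satisfy $\|u'\|_{L_\infty(J)}\le c\lambda^{\sigma-1}$.*

Proof: We apply Lemmas 3.2, 4.5 and 4.3 on larger intervals. For $\gamma<1$ take $\alpha=\gamma-1/2$.

For $\gamma>1$ begin with $\alpha=1/4$. Then $u$ is locally bounded in $C^{1/4}$, and by (2.5), $z$ is locally bounded in $C^{3/4}$. Repeat the argument with $\alpha=\min\{3/4,\gamma-1/2\}>1/2$. □

The exponent cannot be raised. For $\gamma<1$, take $b=0$, $\lambda=0$ and $q=Ku$, where $u\in U^{ad}$ is a small multiple of $\chi(t)|t-T/2|^{\gamma-1/2}$ and $T/2\in J$. For $\gamma>1$ see Example 6.4. The choice $u=\operatorname{sign}(t-T/2)$ shows that continuity fails for $\gamma=1/2$.

## 5 Two stationary controls, maximum norm estimate

From now on $\gamma=3/2$. By Section 4, $F$ is bounded in $C^{1/2}$ over compact parts of $J$, and $z$ is locally bounded in $\mathcal C^1$.

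Let $u$ be stationary for $(P_\lambda)$ and $u_0$ be stationary for $(P_0)$. The subscript $0$ marks the objects belonging to $u_0$. Lemma 3.2 gives $\|h_0\|_{\mathcal C^1(J)}\le c$. Put
$$\varepsilon=\lambda+\|z-z_0\|_2,\qquad\Lambda=\log(1/\varepsilon),$$
and suppose that $0<\varepsilon\le1/2$.

**Lemma 5.1** *For $J_1\Subset J$ we have*
$$\|h-h_0\|_{L_2(J)}\le c\varepsilon,\qquad\iint_{J\times(0,1)}|F-F_0|\le c\varepsilon,\qquad\|u-u_0\|_{L_\infty(J_1)}\le c\varepsilon^{1/3}.$$

Proof: Subtract the adjoint equations and use (2.3). This gives $\|y-y_0\|_2\le c\varepsilon$, and then $\|\chi(y-y_0)\|_{H^{1/2}}\le c\varepsilon$.

Now subtract the formulas (3.3). The function $D_-(\chi y)$ is bounded on $J$, and $\chi\beta$, $\chi y$ are bounded in $\mathcal C^{3/4}$. The same holds with subscript $0$. By the $L_2$ estimate in Lemma 2.1 and the symmetry of $\Gamma$, every term of the difference is $O(\varepsilon)$ in $L_2(J)$. Since $\|\lambda u\omega\|_2\le c\lambda$, the first estimate follows.

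For $r\le1$, (3.4) implies
$$\|(F-F_0)(\cdot+ir)\|_2\le c\varepsilon r^{-1/2},\qquad|(F-F_0)(t+ir)|\le c\varepsilon/r.$$
The first of these gives the second estimate. The other gives $|u-u_0|\le c(\varepsilon/r+r^{1/2})$ on $J_1$, and we choose $r=\varepsilon^{2/3}$. □

To improve the exponent $1/3$ we shall use the complementarity conditions of both controls. This requires the following decomposition.

**Lemma 5.2** *Let $\|g\|_{\mathcal C^1(\mathbb R)}\le1$ and $\zeta=i\varepsilon$. Then*
$$\frac{g(s)-g(0)}{s-\zeta}=\phi_1(s)+\phi_2(s),\qquad\|\phi_1\|_{H^{1/2}(\mathbb R)}\le c\sqrt\Lambda,\qquad|\phi_2(s)|\le\frac{c\,\varepsilon\Lambda}{|s-\zeta|}.$$

Proof: Take a Littlewood–Paley decomposition $g=\sum_{j\ge0}g_j$, with $\|g_j^{(m)}\|_\infty\le c2^{(m-1)j}$ for $m=0,1,2$.

For the $O(\Lambda)$ indices with $2^{-j}\ge\varepsilon$, let $p_j(s)=(g_j(s)-g_j(0))/s$. Then
$$|p_j|+2^{-j}|p_j'|\le c\min\{1,2^{-j}/|s|\}.$$
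Thus $\|p_j\|_2\le c2^{-j/2}$ and $\|p_j\|_{H^1}\le c2^{j/2}$. For $j\le n$ we obtain
$$|(p_j,p_n)_{H^{1/2}}|\le\|p_j\|_{H^1}\|p_n\|_2\le c2^{-(n-j)/2}.$$
The sum $p$ of these functions therefore satisfies $\|p\|_{H^{1/2}}\le c\sqrt\Lambda$ and $|p|\le c\Lambda$. These indices contribute $p+i\varepsilon p/(s-\zeta)$ to the quotient. We take the second summand as $\phi_2$.

For $2^{-j}<\varepsilon$, the quotient $(g_j(s)-g_j(0))/(s-\zeta)$ has norm at most $c2^{-j}\varepsilon^{-1/2}$ in $L_2$ and at most $c\varepsilon^{-1/2}$ in $H^1$. Its $H^{1/2}$ norm is thus at most $c(2^{-j}/\varepsilon)^{1/2}$. These norms have a bounded sum, and we add the quotients to $p$ to form $\phi_1$. □

**Theorem 5.3** *(Maximum norm estimate) Let $q\in C^{3/2}[0,T]$ and $J_1\Subset(0,T)$. Any stationary controls $u$ of $(P_\lambda)$ and $u_0$ of $(P_0)$ with $0<\varepsilon\le1/2$ satisfy*
$$\|u-u_0\|_{L_\infty(J_1)}^2\le c\,\big(\lambda\Lambda+\varepsilon\sqrt\Lambda\big).$$

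Proof: We may assume that $\varepsilon$ is small. Choose $J\Supset J_1$ and shift a given point of $J_1$ to $0$.

*a) An identity.* By Theorem 4.6 and Lemma 5.1, both controls differ from $u_0(0)$ by less than $1$ on an interval $[-\rho,\rho]\subset J$ of fixed length. After a change of signs, both exceed $-1$ there. Put
$$v=1-u,\quad v_0=1-u_0,\quad G=1-F+ih_0(0),\quad G_0=1-F_0+ih_0(0).$$
The functions $G$ and $G_0$ have nonnegative real parts. On $[-\rho,\rho]$, (3.6) and Lemma 3.3(a) give
$$v(V-h)=-\lambda vv',\qquad v_0(V_0-h_0)=0.$$
Terms with the factor $\lambda$ are to be omitted if $\lambda=0$. Hence $\Theta=G^2-G_0^2$ satisfies on this interval
$$\operatorname{Im}\Theta=\lambda(v^2)'-2v(h-h_0)-2(v-v_0)(h_0-h_0(0)).\tag{5.1}$$

Extend $\Theta$ by $\Theta(\bar\zeta)=\overline{\Theta(\zeta)}$. Let $\eta$ be a smooth cutoff, supported in the disc of radius $\rho$ and equal to $1$ on the disc of radius $\rho/2$. At $\zeta=i\varepsilon$, the Cauchy–Pompeiu formula for $\eta\Theta$ yields
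$$\Theta(\zeta)=\frac1\pi\int\frac{\eta\operatorname{Im}\Theta}{s-\zeta}\,ds+O(\varepsilon).\tag{5.2}$$
Here the area integral is $O(\varepsilon)$ by Lemma 5.1, since $|\Theta|\le c|F-F_0|$.

*b) The three terms.* Let $a=\operatorname{Re}G(\zeta)$ and $a_0=\operatorname{Re}G_0(\zeta)$. The uniform Hölder estimate gives $|v(s)-a|\le c|s-\zeta|^{1/2}$, and thus
$$|v(s)^2-a^2|\le c\,\big(a|s-\zeta|^{1/2}+|s-\zeta|\big).\tag{5.3}$$
By Lemma 5.1 and the Cauchy–Schwarz inequality, the second term of (5.1) contributes at most $c(a\sqrt\varepsilon+\varepsilon\sqrt\Lambda)$ to (5.2).

For the third term, apply Lemma 5.2 to an extension of $h_0$. By (3.4) and Lemma 5.1, its contribution is at most
$$c\varepsilon\sqrt\Lambda+c\varepsilon^{4/3}\Lambda^2\le c\varepsilon\sqrt\Lambda.$$
In the first term we integrate by parts. The result is
$$G(\zeta)^2-G_0(\zeta)^2=\frac\lambda\pi\int\eta\,\frac{v^2-a^2}{(s-\zeta)^2}\,ds+O\big(a\sqrt\varepsilon+\varepsilon\sqrt\Lambda\big).\tag{5.4}$$

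*c) Conclusion.* By (5.3), the integral in (5.4) is $O(a\varepsilon^{-1/2}+\Lambda)$. With $X=\lambda\Lambda+\varepsilon\sqrt\Lambda$ we arrive at
$$|a-a_0|(a+a_0)\le|\Theta(\zeta)|\le c\,(a\sqrt\varepsilon+X).$$
If $a+a_0>\sqrt X$, division gives $|a-a_0|\le c\sqrt X$. Otherwise this bound holds because $a,a_0\ge0$. Finally, $|u(0)-u_0(0)|\le|a-a_0|+c\sqrt\varepsilon$. □

## 6 Exact order of the regularization error

We now fix $u_0\in U^{ad}$ with the following two properties. Constants may depend on $u_0$.

**(QG)** There are $\delta,\delta_1>0$ such that $f_0(u)\ge f_0(u_0)+\delta\|z-z_0\|_2^2$ on $\mathcal N=\{u\in U^{ad}:\|z-z_0\|_2\le\delta_1\}$.

**(E)** $y_0(0)\ne0$ and $z_0(T)\ne q(T)$.

Growth in the state is the conclusion of second order conditions of the type introduced by Casas [4]. It implies that $u_0$ is stationary for $(P_0)$. From (2.1) we obtain the identity
$$f_0(u)-f_0(u_0)=\int y_0(u-u_0)+\frac12\|z-z_0\|_2^2+\int y_0\big(b(z)-b(z_0)-b'(z_0)(z-z_0)\big).\tag{6.1}$$
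Thus (QG) holds, for instance, at every stationary control of $(P_0)$ with $\|y_0\|_\infty\sup|b''|<1$.

Let $u_\lambda$ be any minimizer of $f_\lambda$ on $\mathcal N$, with trace $z_\lambda$. Minimizers exist, because $u\mapsto z$ takes weak-star convergence to uniform convergence. By (QG), $\delta\|z_\lambda-z_0\|_2^2\le\lambda T/2$. For small $\lambda$, the control $u_\lambda$ is therefore a local solution of $(P_\lambda)$, and in particular stationary.

**Lemma 6.1** *The control $u_0$ belongs to $H^{1/2}_{loc}(0,T)$.*

Proof: Extend $h_0$ from $J$ to a compactly supported function in $C^{3/4}(\mathbb R)$. Its Poisson integral $\tilde h$ has finite Dirichlet integral. The function $W=V_0-\tilde h$ is continuous up to $J$ and vanishes on $I_0$.

For $\tau>0$, the truncation $W_\tau=(|W|-\tau)^+\operatorname{sign}W$ vanishes near $I_0$. On the rest of $J$, the function $V_0$ is smooth with zero normal derivative. Hence $\iint\nabla V_0\cdot\nabla(\eta^2W_\tau)=0$ for every cutoff $\eta$ supported in a small disc about a point of $J$. It follows that
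$$\iint_{|W|>\tau}\eta^2|\nabla V_0|^2\le c\iint\big(|\nabla\tilde h|^2+W^2|\nabla\eta|^2\big).$$
Let $\tau\downarrow0$, and note that $\nabla V_0=\nabla\tilde h$ a.e. on $\{W=0\}$. Thus $|\nabla U_0|=|\nabla V_0|$ is locally square integrable up to $J$. The trace theorem completes the proof. □

**Lemma 6.2** *We have $\|z_\lambda-z_0\|_2\le c\lambda$.*

Proof: Put $e=u_\lambda-u_0$ and $S=f_0(u_\lambda)-f_0(u_0)$. Since $y_0e\ge0$, (6.1) and (QG) give
$$\|z_\lambda-z_0\|_2^2+\int|y_0e|\le cS.\tag{6.2}$$
From $f_\lambda(u_\lambda)\le f_\lambda(u_0)$ we get $S\le-\lambda\int u_0e$.

In (2.1) we have $y_0=K^*g$, where $g$ is continuous and $g(T)=z_0(T)-q(T)$. By (E), $|y_0(t)|$ is at least a positive multiple of $\sqrt{T-t}$ near both endpoints. Choose $J$ so large that $1/|y_0|$ is integrable over $(0,T)\setminus J$. Then
$$\int(1-\chi^2)|e|\le c\Big(\int|y_0e|\Big)^{1/2}\le c\sqrt S.$$
Lemma 6.1, (3.4) and (6.2) also give $|\int\chi^2u_0e|\le c\sqrt S$. Hence $S\le c\lambda\sqrt S$, and the assertion follows from (6.2). □

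A point $t_*\in(0,T)$ is called a *square root junction with coefficient* $\kappa>0$ if $|u_0|=1$ in a one-sided neighbourhood of $t_*$, while $(1-|u_0(t)|)/|t-t_*|^{1/2}\to\kappa$ as $t\to t_*$ from the other side.

**Theorem 6.3** *Let $q\in C^{3/2}[0,T]$, let $u_0$ satisfy (QG) and (E), and let $u_\lambda$ minimize $f_\lambda$ on $\mathcal N$. Then, for every $J_1\Subset(0,T)$ and all sufficiently small $\lambda>0$,*
$$\|u_\lambda-u_0\|_{L_\infty(J_1)}\le c\sqrt{\lambda\log(1/\lambda)}.\tag{6.3}$$
*At every square root junction $t_*$ of $u_0$ with coefficient $\kappa$,*
$$\lim_{\lambda\downarrow0}\frac{|u_\lambda(t_*)-u_0(t_*)|}{\sqrt{\lambda\log(1/\lambda)}}=\frac\kappa{\sqrt\pi}.\tag{6.4}$$

Proof: By Lemma 6.2, $\lambda\le\varepsilon\le c\lambda$, so that $\Lambda=\log(1/\lambda)+O(1)$. Theorem 5.3 now gives (6.3).

For (6.4) we use the notation of its proof, with $t_*=0$ and $u_0(0)=1$. The point $0$ belongs to the relatively closed set $I_0$. Thus $G_0(0)=0$ and $|G_0(\zeta)|^2\le c\lambda$. Moreover, $a\le c\sqrt{\lambda\Lambda}$ by (6.3). Therefore (5.4) becomes
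$$G(\zeta)^2=\frac\lambda\pi\int\eta\,\frac{v^2-a^2}{(s-\zeta)^2}\,ds+O(\lambda\sqrt\Lambda).$$
By (5.3), the part of the integral over $|s|\le\lambda\Lambda$ is $O(a\lambda^{-1/2}+\log\Lambda)=O(\sqrt\Lambda)$. For $\lambda\Lambda<|s|<\rho$, the bound $v_0\le c|s|^{1/2}$ and (6.3) give
$$|v^2-a^2-v_0^2|\le c\sqrt{\lambda\Lambda|s|},\qquad|(s-\zeta)^{-2}-s^{-2}|\le c\lambda|s|^{-3}.$$
The remaining part of the integral is thus
$$\int_{|s|>\lambda\Lambda}\eta\,\frac{v_0^2}{s^2}\,ds+O(1)=(\kappa^2+o(1))\Lambda.$$
Hence $G(\zeta)^2=(\kappa^2/\pi+o(1))\lambda\Lambda$. Since $\operatorname{Re}G\ge0$, we conclude that $a=(\kappa/\sqrt\pi+o(1))\sqrt{\lambda\Lambda}$. Now (6.4) follows from $v(0)=a+O(\sqrt\lambda)$. □

It remains to show that the hypotheses can hold together with a square root junction.

**Example 6.4** Let $b=0$, $t_0=T/2$, $0<d<T/2$ and
$$u_0(t)=\frac2\pi\arcsin P_{[-1,1]}\Big(\frac{t-t_0}d\Big),\qquad y_1(t)=-\frac2\pi\int_{t_0}^t\operatorname{arcosh}\max\Big\{1,\frac{|s-t_0|}d\Big\}\,ds.$$
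We construct a smooth target for which $u_0$ is optimal.

The function $\frac2\pi\arcsin((\zeta-t_0)/d)$ is holomorphic in the upper half-plane and has boundary values $u_0-iy_1'$ on $(0,T)$. By Schwarz reflection, $V_0+y_1'$ is smooth on $J$. Put $z_0=Ku_0$ and $Y=K^*z_0$. Since $J$ is arbitrary, (3.5) shows that $Y-y_1\in C^\infty(0,T)$.

Take $\chi=1$ near $[t_0-d,t_0+d]$, a number $N>\|z_0\|_\infty$, and
$$w=\chi(Y-y_1)+N\big((1-\chi)u_0-1\big)K^*1,\qquad q(t)=N-\int_t^T\ell(s-t)w'(s)\,ds.$$
The function $w$ is smooth on $[0,T]$ and vanishes near $T$. Hence $q\in C^\infty[0,T]$, and $k*\ell=1$ gives $K^*q=NK^*1+w$. The adjoint trace is therefore
$$y_0=\chi y_1+(1-\chi)(Y-Nu_0K^*1).$$
It vanishes on $[t_0-d,t_0+d]$. Since $|Y|\le\|z_0\|_\infty K^*1$, it has the sign of $-u_0$ elsewhere in $[0,T)$.

Thus $u_0$ is stationary, and (6.1) gives (QG) on all of $U^{ad}$. Condition (E) holds because $y_0(0)>0$ and $q(T)=N$. Both points $t_0\pm d$ are square root junctions, with $\kappa=\frac2\pi\sqrt{2/d}$. □

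So the logarithm in (6.3) cannot be removed, even for the linear equation with a smooth target. Nor does (6.3) extend to $t=T$, because $u_\lambda(T)=0$ for $\lambda>0$, whereas (E) forces $|u_0|=1$ near $T$. Condition (E) entered the proof of Theorem 6.3 only through Lemma 6.2, and we do not know whether it can be dropped.
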